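\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Freezing Bounds at All Temperatures for Beta-Cauchy Ensembles and Log-Gases with Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the freezing regime, the covariances and large deviations of a $\beta$-ensemble are given by its energy alone. We show that these asymptotic formulas become upper bounds without error term, for all $\beta>0$ and all particle numbers $N$, when the energy is expanded at the barycenter. This holds for every density which is a log-concave function times positive powers of affine forms; the bound on probabilities concerns convex sets. The proof rests on a maximum principle for a Monge--Amp\`ere equation. The result covers log-gases with arbitrary convex potentials and, via subordination, gives a bound for the Cauchy--Bessel ensembles. For the Hua--Pickrell Cauchy ensembles with parameter $0$, i.e., the circular $\beta$-ensembles, the bounds are explicit. For these ensembles and $\beta$ bounded away from $0$, we also derive the $1/f$ law for the power spectrum and a central limit theorem for linear functionals of the ordered angles, both uniformly in $N$.
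\end{abstract}

\section{Introduction}

Stieltjes observed that the zeros of the Hermite polynomial $H_N$ form the ground state of $N$ logarithmically repelling charges in a quadratic field. At inverse temperature $\beta$, the ordered charges form a random vector $X$, the $\beta$-Hermite ensemble. Write its density as ${\rm e}^{-U}$, and let $z$ be the minimizer of $U$. For fixed $N$ and $\beta\to\infty$, Laplace's method gives
\begin{equation}\label{laplace}
\Cov X\approx U''(z)^{-1},\qquad \ln\PP(X\in A)\approx-\inf_{x\in A}\big(U(x)-U(z)\big).
\end{equation}
The corresponding central limit theorems (CLTs) can be found in \cite{AV,DE,V1}. Voit \cite{V2} carried such freezing limits over to the heavy-tailed Cauchy--Bessel ensembles, where the expansion at the maximum of the density no longer captures the mass. He also suggested studying a second family of $\beta$-Cauchy ensembles, those of Hua and Pickrell. A freezing CLT for these, with $N$ fixed, is given in \cite{AuV}.

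We shall prove that both relations in \eqref{laplace} turn into inequalities for \emph{every} $\beta$ and $N$, once the minimizer $z$ is replaced by the barycenter $m=\E X$. Let $X$ have the density ${\rm e}^{-U-V}$. Here $U$ has a positive definite Hessian and consists of logarithmic repulsions and a convex quadratic term, and $V$ is any convex function. Theorem~\ref{main} states that
\begin{equation}\label{intro-main}
\Cov X\le U''(m)^{-1},\qquad
\ln \PP(X\in A)\le-\inf_{x\in A}\big(U(x)-U(m)-\la\nabla U(m),x-m\ra\big)
\end{equation}
for all convex sets $A$. There is no constant and no entropy term. We derive three groups of consequences.

First, in a $\beta$-ensemble with any convex potential, divide each of the $N(N-1)/2$ distances between the particles by its mean. The covariance matrix and the joint Laplace transform of these ratios are at most those of \emph{independent} gamma variables with shape $\beta$ and mean $1$ (Corollary~\ref{gamma}).

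Second, we obtain bounds for the Bessel and Cauchy--Bessel ensembles of all root systems with positive multiplicities (Theorem~\ref{root}).

Third, for the Hua--Pickrell ensemble with parameter $0$, which is the circular $\beta$-ensemble, the barycenter and the minimizer agree. Hence \eqref{laplace} itself becomes a pair of inequalities. In particular, the probability of a convex set of gap configurations is at most the supremum of the density on this set, divided by its global maximum (Theorem~\ref{circ}). For $\beta\ge\beta_0>0$ we prove a matching lower bound for the covariance and a CLT in total variation for linear functionals, uniformly in $N$ (Theorem~\ref{clt}). This includes the $1/f$ law for the power spectrum. That law was proposed in \cite{Re}, observed numerically for general $\beta$-Hermite ensembles in \cite{MCD}, and studied for circular ensembles through exact formulas in \cite{RK} for $\beta=2$ and in \cite{FW} for $\beta=1,2,4$.

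The closest earlier result is the inequality $\Cov X\le\E[U''(X)^{-1}]$ of Brascamp and Lieb \cite{BL}. Together with Jensen's inequality, it gives the first bound in \eqref{intro-main} with the second moments of the distances in place of their squared means, so that the unknown fluctuations occur on both sides. For quadratic $U$ there is no difference, and our theorem is then known; see \cite{BL,C,H} and, for the Stein kernel, \cite{F,Kl}. Johnston \cite{J} used log-concavity to bound single gaps of $\beta$-ensembles with convex potentials. Our proof combines the moment maps of \cite{BB}, which were linked to variance bounds by Klartag \cite{Kl} and to Stein kernels by Fathi \cite{F}, with the concavity maximum principle of Korevaar \cite{Ko}; see also \cite{ALL}. The new ingredient is a comparison function, of type $x\ln x$, which is adapted to logarithmic repulsion.

Section~\ref{s2} introduces the ensembles and the class of energies. The general inequalities are proved in Section~\ref{s3}. They are applied to root systems in Section~\ref{s4} and to the Hua--Pickrell ensembles in Section~\ref{s5}.

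\section{Beta-Cauchy ensembles and logarithmic energies}\label{s2}

Consider a reduced root system in $\R^N$ with positive roots $R_+$, open Weyl chamber $C_N$, and multiplicities $k_\alpha>0$. Put
\[
w_k(x):=\prod_{\alpha\in R_+}\la\alpha,x\ra^{2k_\alpha},\qquad \gamma_k:=\sum_{\alpha\in R_+}k_\alpha .
\]
At time $1$, the associated Bessel process with start in $0$ has the density
\begin{equation}\label{bessel}
c_k\,{\rm e}^{-\|x\|^2/2}w_k(x),\qquad x\in C_N;
\end{equation}
see \cite{RV}. The types $A_{N-1}$ and $B_N$ give the $\beta$-Hermite and Laguerre ensembles. Let $X$ have this density, and let $Z$ be an independent standard normal variable. Integration over $Z$ shows that $Y:=X/|Z|$ has a density proportional to
\begin{equation}\label{cb}
\big(1+\|y\|^2\big)^{-\gamma_k-(N+1)/2}w_k(y).
\end{equation}
This is the Cauchy--Bessel ensemble of \cite{V2}.

The Hua--Pickrell ensemble with parameters $\beta>0$ and $s\ge0$ has a density proportional to
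\[
\prod_{i}\big(1+y_i^2\big)^{-\beta(N-1)/2-1-s}\prod_{i<j}|y_i-y_j|^\beta .
\]
In the angles $\theta_i\in\,]0,2\pi[$ with $y_i=\cot(\theta_i/2)$, the density is proportional to
\begin{equation}\label{hp}
\prod_i\Big(\sin\frac{\theta_i}2\Big)^{2s}\prod_{i<j}\Big|\sin\frac{\theta_i-\theta_j}{2}\Big|^\beta .
\end{equation}
For $s=0$ this is the circular $\beta$-ensemble.

The following notion covers both \eqref{bessel} and \eqref{hp}. Inequalities between symmetric matrices are always meant in the sense of quadratic forms.

\begin{Definition}
Let $\Omega\subset\R^n$ be open and convex. A smooth function $U$ on $\Omega$ is a \emph{logarithmic energy} if its Hessian is positive definite and has the form
\[
U''(x)=Q+\sum_j a_j\frac{v_jv_j^{\rm T}}{\ell_j(x)^2}.
\]
Here the sum is finite or countable, $Q\ge0$ is a constant matrix, $a_j>0$, and $\ell_j$ is an affine function with gradient $v_j$ which is positive on $\Omega$.
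\end{Definition}

Infinite sums occur for \eqref{hp}, because $(-\ln\sin)''(t)=\sum_{l\in\mathbb Z}(t+l\pi)^{-2}$. With $\eta(s):=s-1-\ln s$, termwise integration gives, for $x,m\in\Omega$,
\begin{align}
D(x,m)&:=U(x)-U(m)-\la\nabla U(m),x-m\ra\notag\\
&\phantom{:}=\frac12\la x-m,Q(x-m)\ra+\sum_ja_j\,\eta\Big(\frac{\ell_j(x)}{\ell_j(m)}\Big),\label{D}\\
G_m(x)&:=\int_0^1U''\big(m+t(x-m)\big)\,{\rm d}t=Q+\sum_ja_j\frac{v_jv_j^{\rm T}}{\ell_j(m)\ell_j(x)}.\label{G}
\end{align}
The matrix $G_m(x)$ is positive definite, and $G_m(m)=U''(m)$. In contrast to $U''(x)$, it contains $\ell_j(x)$ only to the first power. This has the following consequence.

\begin{Lemma}\label{convex}
For $m\in\Omega$, the function $(x,\xi)\mapsto\la\xi,G_m(x)\xi\ra$ is convex on $\Omega\times\R^n$. For each $\xi$, the function $x\mapsto\la\xi,G_m(x)^{-1}\xi\ra$ is concave on $\Omega$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{G} and the convexity of $(s,t)\mapsto t^2/s$ for $s>0$. The second function equals $\sup_y\big(2\la\xi,y\ra-\la y,G_m(x)y\ra\big)$, and a partial supremum of a jointly concave function is concave.
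\end{proof}

\section{Inequalities at the barycenter}\label{s3}

Recall that a log-concave distribution has moments of all orders. The following theorem is our main result.

\begin{Theorem}\label{main}
Let $U$ be a logarithmic energy on $\Omega$, let $V\colon\Omega\to\R$ be convex, and let $X$ be a random variable with the probability density $\rho={\rm e}^{-U-V}$ on $\Omega$. Put $m:=\E X$. Then:
\begin{enumerate}\itemsep=0pt
\item[$(1)$] $\Cov X\le U''(m)^{-1}$.
\item[$(2)$] For all $\xi\in\R^n$, $\ \ln\E\,{\rm e}^{\la\xi,X\ra}\le\sup_{x\in\Omega}\big(\la\xi,x\ra-D(x,m)\big)$.
\item[$(3)$] For all convex Borel sets $A\subset\Omega$, $\ \PP(X\in A)\le\exp\big({-}\inf_{x\in A}D(x,m)\big)$.
\item[$(4)$] There is a measurable field $\tau$ of symmetric matrices with $0\le\tau(x)\le G_m(x)^{-1}$ almost everywhere such that
\begin{equation}\label{stein}
\E\big[(X-m)f(X)\big]=\E\big[\tau(X)\nabla f(X)\big]
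\end{equation}
for all $f\in C^1(\R^n)$ with bounded gradient.
\end{enumerate}
\end{Theorem}

A field $\tau$ with \eqref{stein} is called a Stein kernel. Part (4) is the central statement, and the other parts will be deduced from it. In dimension one it can be checked by hand.

\begin{Example}
Let $\Omega=\,]a,b[$ be bounded, and let $U,V$ be smooth on $[a,b]$. Assume that $m=0$ and $U'(0)=0$. Then $\tau(x)\rho(x)=\int_x^by\rho(y)\,{\rm d}y$. The function $t(x):=1/G_0(x)=x/U'(x)$ is positive and concave, and
\[
\big((t-\tau)\rho\big)'=(t'/t-V')\,t\rho .
\]
As $t'/t-V'$ is nonincreasing, $(t-\tau)\rho$ takes its minimum at $a$ or $b$. There it is nonnegative, and so $\tau\le t$.
\end{Example}

In higher dimensions we obtain $\tau$ from the following result of Berman and Berndtsson \cite[Theorem~1.1]{BB}.

\begin{Theorem}\label{bb}
Let $K\subset\R^n$ be a convex body, and let $\rho$ be smooth and positive near $K$. Assume that $\rho\,{\bf 1}_K$ is a probability density with barycenter $0$. Then there is a smooth convex function $\varphi$ on $\R^n$ with
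\begin{equation}\label{ma}
\rho(\nabla\varphi)\det\varphi''={\rm e}^{-\varphi}
\end{equation}
such that $\nabla\varphi$ is a diffeomorphism from $\R^n$ onto the interior $K^\circ$. The Legendre transform $\psi$ of $\varphi$ is finite and continuous on $K$.
\end{Theorem}

The proof of Theorem~\ref{main} has two parts. In the first we prove (4) in a smooth, compact situation. In the second we remove this restriction and derive (1)--(3).

\begin{proof}[First part of the proof of Theorem~\ref{main}]
Let $K\subset\Omega$ be a strictly convex body. Assume that $V$ is smooth and convex near $K$, and that $X$ has the density ${\rm e}^{-U-V}{\bf 1}_K$. After a translation, $m=0$. By moving an affine function from $U$ to $V$, we may also assume that $U(0)=0$ and $\nabla U(0)=0$.

Let $\varphi,\psi$ be as in Theorem~\ref{bb}. On $K^\circ$, the function $\psi$ is smooth, $\nabla\psi$ is the inverse of $\nabla\varphi$, and \eqref{ma} reads
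\begin{equation}\label{ma2}
\ln\det\psi''(x)=\la x,\nabla\psi(x)\ra-\psi(x)-U(x)-V(x).
\end{equation}
Put $\tau:=(\psi'')^{-1}$. We compare $\psi$ with the smooth function
\[
g(x):=\int_0^1\frac{U(tx)}{t^2}\,{\rm d}t,\qquad x\in\Omega .
\]
It satisfies
\[
g''=G_0,\qquad \la x,\nabla g(x)\ra-g(x)=\int_0^1\frac{\rm d}{{\rm d}t}\frac{U(tx)}t\,{\rm d}t=U(x).
\]
For $w_\vartheta:=\psi-\vartheta g$, equation \eqref{ma2} therefore becomes
\begin{equation}\label{ma3}
\ln\det\psi''(x)=\la x,\nabla w_\vartheta(x)\ra-w_\vartheta(x)-(1-\vartheta)U(x)-V(x).
\end{equation}

We claim that $w_1$ is convex. The set of all $\vartheta\in[0,1]$ for which $w_\vartheta$ is convex on $K$ is closed and contains $0$. Suppose that its maximum $\vartheta_0$ is less than $1$. Choose $M>0$ with $g''\le MU''$ on $K$, and then $\vartheta\in\,]\vartheta_0,1[$ with
\begin{equation}\label{choice}
M(\vartheta-\vartheta_0)<1-\vartheta .
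\end{equation}
Write $w:=w_\vartheta$ and
\[
\delta f(x,y):=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac{x+y}2\big).
\]
As $w$ is continuous and not convex, $\delta w$ has a negative minimum on $K\times K$. Let it be attained at $(x,y)$. Then $x\ne y$, and $z:=(x+y)/2$ lies in $K^\circ$ by strict convexity.

The points $x,y$ lie in $K^\circ$ as well. Indeed, $\psi$ has no subgradient at a point $x\in\partial K$, since $x$ is not in the range of $\nabla\varphi$. By \cite[Theorem~23.3]{Ro}, the derivative of $\psi$ at $x$ in the direction $z-x$ is then $-\infty$. As $g$ is smooth near $K$ and $\psi$ is smooth near $z$, a small move of $x$ in this direction would decrease $\delta w$.

The conditions for an interior minimum now give
\begin{equation}\label{first}
\nabla w(x)=\nabla w(y)=\nabla w(z)
\end{equation}
and, for all $\xi_1,\xi_2\in\R^n$ with mean $\bar\xi$,
\[
\la\bar\xi,w''(z)\bar\xi\ra\le\tfrac12\la\xi_1,w''(x)\xi_1\ra+\tfrac12\la\xi_2,w''(y)\xi_2\ra .
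\]
By Lemma~\ref{convex}, the same inequality holds for $g''=G_0$. Hence it holds for $\psi''=w''+\vartheta g''$. We insert $\xi_1=\tau(x)p$ and $\xi_2=\tau(y)p$ with $p\in\R^n$. For $B:=(\tau(x)+\tau(y))/2$ this yields $B\psi''(z)B\le B$, that is, $\psi''(z)\le B^{-1}$. As $\ln\det$ is concave,
\[
\ln\det\psi''(z)\le-\ln\det B\le\tfrac12\ln\det\psi''(x)+\tfrac12\ln\det\psi''(y).
\]

We apply $\delta$ to \eqref{ma3} at $(x,y)$. The left side gives a nonnegative number, the scalar product gives $0$ by \eqref{first}, and $\delta V\ge0$. Thus, at $(x,y)$,
\[
(1-\vartheta)\,\delta U\le-\delta w=-\delta w_{\vartheta_0}+(\vartheta-\vartheta_0)\,\delta g\le M(\vartheta-\vartheta_0)\,\delta U .
\]
Since $\delta U(x,y)>0$, this contradicts \eqref{choice}. So $w_1$ is convex, which means that $0\le\tau\le G_0^{-1}$ on $K^\circ$.

Finally, $\tau$ is a Stein kernel by the argument of \cite[Theorem~2.3]{F}. By \eqref{ma}, $\nabla\varphi$ maps the measure ${\rm e}^{-\varphi}{\rm d}p$ to the law of $X$. Moreover, $\varphi''=\tau(\nabla\varphi)$ is bounded, and ${\rm e}^{-\varphi}$ decays exponentially. Integration by parts gives
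\[
\E[Xf(X)]=\int\nabla\varphi\,f(\nabla\varphi)\,{\rm e}^{-\varphi}{\rm d}p=\int\varphi''\,(\nabla f)(\nabla\varphi)\,{\rm e}^{-\varphi}{\rm d}p=\E[\tau(X)\nabla f(X)].\qedhere
\]
\end{proof}

\begin{proof}[Second part of the proof of Theorem~\ref{main}]
We exhaust $\Omega$ by strictly convex bodies $K_\nu$, for instance by sublevel sets of $\|x\|^2-\ln\min(1,\operatorname{dist}(x,\partial\Omega))$. Let $V_\nu$ be a mollification of $V$ with $|V_\nu-V|\le1/\nu$ on $K_\nu$. Let $\rho_\nu$ be the probability density proportional to ${\rm e}^{-U-V_\nu}{\bf 1}_{K_\nu}$. The quotients $\rho_\nu/\rho$ are uniformly bounded and tend to $1$ pointwise. Hence the barycenters $m_\nu$ tend to $m$. The first part provides Stein kernels $\tau_\nu$ for $\rho_\nu$ with $0\le\tau_\nu\le G_{m_\nu}^{-1}$.

Choose $r>0$ such that $\Omega$ contains the closed ball of radius $r$ around $m$. Every nonnegative concave function $h$ on $\Omega$ satisfies $h(x)\le h(m)(1+\|x-m\|/r)$. By Lemma~\ref{convex}, $G_{m_\nu}(x)^{-1}$ therefore grows at most linearly in $x$, uniformly in $\nu$. Hence $G_{m_\nu}^{-1}\rho_\nu/\rho\to G_m^{-1}$ in $L^2(\rho)$, and a subsequence of $\tau_\nu\rho_\nu/\rho$ has a weak limit $\tau$ in $L^2(\rho)$. The matrix inequalities and \eqref{stein} pass to this limit. This proves (4).

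For linear $f$, \eqref{stein} gives $\Cov X=\E\,\tau(X)$. By Lemma~\ref{convex} and Jensen's inequality,
\[
\Cov X\le\E\big[G_m(X)^{-1}\big]\le G_m(m)^{-1}=U''(m)^{-1},
\]
which is (1).

For (2), put $\Lambda_\nu(\xi):=\ln\int{\rm e}^{\la\xi,x\ra}\rho_\nu(x)\,{\rm d}x$. As for every exponential family with compact support, $\nabla\Lambda_\nu$ is a diffeomorphism from $\R^n$ onto $K_\nu^\circ$. The density proportional to ${\rm e}^{\la\xi,\cdot\ra}\rho_\nu$ has the barycenter $x=\nabla\Lambda_\nu(\xi)$ and the covariance matrix $\Lambda_\nu''(\xi)$, and (1) applies to it on $K_\nu^\circ$. So the Legendre transform $\Lambda_\nu^*$ satisfies
\[
(\Lambda^*_\nu)''(x)=\Lambda_\nu''(\xi)^{-1}\ge U''(x),\qquad x\in K_\nu^\circ .
\]
As $\Lambda_\nu^*$ and its gradient vanish at $m_\nu$, we get $\Lambda_\nu^*\ge D(\cdot,m_\nu)$ on $K_\nu^\circ$. Consequently,
\[
\Lambda_\nu(\xi)\le\sup_{x\in\Omega}\big(\la\xi,x\ra-D(x,m_\nu)\big).
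\]
Replace $\xi$ here by $\xi_\nu:=\xi+\nabla U(m)-\nabla U(m_\nu)$. The function under the supremum then differs from $\la\xi,x\ra-D(x,m)$ by a constant which tends to $0$. Fatou's lemma now gives (2).

By inner regularity, it suffices to prove (3) for compact convex $A\neq\emptyset$. Let $x_*$ minimize $D(\cdot,m)$ on $A$, and put $\xi:=\nabla U(x_*)-\nabla U(m)$. Then $\la\xi,x\ra\ge\la\xi,x_*\ra$ on $A$, and the supremum in (2) is attained at $x_*$. Markov's inequality yields $\PP(X\in A)\le{\rm e}^{-D(x_*,m)}$.
\end{proof}

In the following form of the result, the bounds do not depend on the potential at all.

\begin{Corollary}\label{gamma}
Let $X$ have the density $\prod_{j=1}^p\ell_j^{a_j}\,{\rm e}^{-V}$ on an open convex set $\Omega$, with $a_j>0$, affine functions $\ell_j>0$, and a convex function $V$. Then the variables $S_j:=\ell_j(X)/\E\,\ell_j(X)$ satisfy
\[
\E\exp\Big(\sum_ja_jc_jS_j\Big)\le\prod_j(1-c_j)^{-a_j}\quad(c_j<1),\qquad
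\Cov(S_1,\dots,S_p)\le\operatorname{diag}\Big(\frac1{a_1},\dots,\frac1{a_p}\Big).
\]
In particular this holds, with all $a_j=\beta$, for the ratios $(X_i-X_l)/\E(X_i-X_l)$, $i<l$, of an ordered $\beta$-ensemble on an interval with a convex potential.
\end{Corollary}

\begin{proof}
Multiply the density by ${\rm e}^{-\varepsilon\|x\|^2}$ and normalize it. Then Theorem~\ref{main}(2) applies with $U=\varepsilon\|x\|^2-\sum_ja_j\ln\ell_j$. We drop the quadratic term in \eqref{D} and use
\begin{equation}\label{legendre}
\sup_{s>0}\big(cs-\eta(s)\big)=-\ln(1-c),\qquad c<1.
\end{equation}
This gives the first inequality for the modified density, and Fatou's lemma gives it for $\varepsilon=0$. Both sides agree to first order at $c=0$. The terms of second order yield the second inequality.
\end{proof}

\begin{Remark}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] The right-hand sides in Corollary~\ref{gamma} belong to independent gamma variables with shapes $a_j$ and mean $1$. The shapes cannot be increased by any fixed $\varepsilon>0$. Indeed, take $\Omega=\,]0,\infty[$, $\ell_j(x)=x$, $a_j=a$, and an affine $V$. Then $\Var\sum_jS_j=p^2/(pa+1)$, which exceeds $p/(a+\varepsilon)$ for large $p$.
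\item[(2)] The barycenter cannot be replaced by the mode. The density proportional to $x^a{\rm e}^{-x}$ has variance $a+1$, while $1/U''$ equals $a$ at the mode.
\item[(3)] We do not know whether the comparison with gamma variables holds for all convex test functions, as it does in the Gaussian case \cite{H}.
\end{enumerate}
\end{Remark}

\section{Freezing bounds for root systems}\label{s4}

We return to \eqref{bessel} and \eqref{cb}. The function $U(x)=\|x\|^2/2-\ln w_k(x)$ is a logarithmic energy on $C_N$. Let $z_k$ be its minimizer, and put
\[
\Sigma(x):=U''(x)^{-1}=\Big(I+\sum_{\alpha\in R_+}2k_\alpha\frac{\alpha\alpha^{\rm T}}{\la\alpha,x\ra^2}\Big)^{-1},\qquad \Sigma:=\Sigma(z_k).
\]
The matrix $\Sigma$ does not change if all $k_\alpha$ are multiplied by the same factor. It is the covariance matrix of the freezing CLT. For the type $A_{N-1}$, the entries of $z_k/\sqrt{2k}$ are the zeros of $H_N$, and $\Sigma^{-1}$ has the eigenvalues $1,\dots,N$; see \cite{AV,V1}.

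\begin{Theorem}\label{root}
Let $\kappa:=\min_\alpha k_\alpha>0$. Let $X$ and $Y$ be the ensembles \eqref{bessel} and \eqref{cb}, and put $m:=\E X$. Then
\begin{equation}\label{root-cov}
\Cov X\le\Sigma(m)\le{\rm e}^{\sqrt N/\kappa}\,\Sigma,\qquad \|m-z_k\|^2\le\frac N{8\kappa}.
\end{equation}
Moreover, with
\[
D(x,m)=\frac12\|x-m\|^2+\sum_{\alpha\in R_+}2k_\alpha\,\eta\Big(\frac{\la\alpha,x\ra}{\la\alpha,m\ra}\Big),
\]
all convex Borel sets $A\subset C_N$ satisfy $\ln\PP(X\in A)\le-\inf_AD(\cdot,m)$ and
\begin{equation}\label{cb-bound}
\ln\PP(Y\in A)\le-\inf_{y\in A,\;t>0}\Big(D(ty,m)+\tfrac12\big(t-\sqrt{2/\pi}\big)^2\Big).
\end{equation}
\end{Theorem}

To locate $m$, we show that it is an electrostatic equilibrium for slightly larger charges.

\begin{Lemma}\label{charges}
There are numbers $\delta_\alpha\in[0,1]$ with $\sum_\alpha\delta_\alpha\le N$ and
\[
m=\sum_{\alpha\in R_+}(2k_\alpha+\delta_\alpha)\frac{\alpha}{\la\alpha,m\ra}.
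\]
\end{Lemma}

\begin{proof}
The density \eqref{bessel} vanishes on the walls and has an integrable gradient, so $\E\,\nabla U(X)=0$. This is the stated equation with
\[
\delta_\alpha:=a\big(\E s\cdot\E s^{-1}-1\big),\qquad a:=2k_\alpha,\quad s:=\la\alpha,X\ra .
\]
Jensen's inequality gives $\delta_\alpha\ge0$. Since marginals of log-concave functions are log-concave, $s$ has a density $s^a{\rm e}^{-v(s)}$ on $]0,\infty[$ with a convex function $v$. Integration by parts gives $\E v'(s)=a\,\E s^{-1}$ and $\E[sv'(s)]=a+1$. As $v'$ is nondecreasing, $\E[sv'(s)]\ge\E s\cdot\E v'(s)$, and hence $\delta_\alpha\le1$. Finally, the scalar product of the stated equation with $m$ and the homogeneity of $w_k$ give
\[
2\gamma_k+\sum_\alpha\delta_\alpha=\|m\|^2\le\E\|X\|^2=2\gamma_k+N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{root}]
Theorem~\ref{main} gives $\Cov X\le\Sigma(m)$ and the bound for $\PP(X\in A)$. For \eqref{cb-bound} we apply Theorem~\ref{main}(3) to the pair $(X,|Z|)$, the energy $U(x)+t^2/2$ on $C_N\times\,]0,\infty[$, and the convex cone $\{(ty,t)\colon y\in A,\ t>0\}$.

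Now put $r_\alpha:=\la\alpha,z_k\ra/\la\alpha,m\ra$ and $b_\alpha:=|r_\alpha^{1/2}-r_\alpha^{-1/2}|$. Then $b_\alpha\ge1-r_\alpha$ and $b_\alpha\ge|\ln r_\alpha|$. By Lemma~\ref{charges} and $\nabla U(z_k)=0$,
\[
\|m-z_k\|^2+\sum_\alpha2k_\alpha b_\alpha^2=\la\nabla U(m)-\nabla U(z_k),m-z_k\ra=\sum_\alpha\delta_\alpha(1-r_\alpha)\le\sqrt N\,\|b\| .
\]
Hence $\|b\|\le\sqrt N/(2\kappa)$ and $\|m-z_k\|^2\le\sqrt N\|b\|-2\kappa\|b\|^2\le N/(8\kappa)$. The bound on $b$ gives $r_\alpha^2\ge{\rm e}^{-\sqrt N/\kappa}$, and so $U''(m)\ge{\rm e}^{-\sqrt N/\kappa}U''(z_k)$.
\end{proof}

\begin{Remark}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] Let $N$ be fixed, and let the $k_\alpha$ tend to infinity proportionally. Then the upper bound in \eqref{root-cov} tends to $\Sigma$, and $D(m+h,m)\to\la h,\Sigma^{-1}h\ra/2$. So we recover the covariance matrix and the quadratic form of the limit theorems in \cite{V1,V2}.
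\item[(2)] The bound \eqref{cb-bound} controls the shape of $Y$, but not its heavy radial tail. If $A$ is a convex cone, the bound $\exp(-\inf_AD(\cdot,m))$ holds for $\sqrt T X$ with any random time $T>0$, and hence for every such subordination.
\end{enumerate}
\end{Remark}

\section{Freezing bounds for the Hua--Pickrell ensembles}\label{s5}

For $s>0$, Theorem~\ref{main} applies directly to the ordered angles in \eqref{hp}. From now on we take $s=0$ and $N\ge2$, where the barycenter is known.

We give the label $0$ to a uniformly chosen particle and continue counterclockwise. In units of the mean spacing $2\pi/N$, the angles form an increasing sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+N}=x_j+N$. We rotate the configuration such that the $N$-periodic displacements $u_j:=x_j-j$ have sum $0$ over a period. Let $H$ be the space of all real $N$-periodic sequences with sum $0$, with the scalar product of $\R^N$. On the simplex $\Omega:=\{u\in H\colon u_j-u_{j+1}<1\text{ for all }j\}$, the vector $u$ has a density proportional to $\Delta(u)^\beta$, where
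\[
\Delta(u):=\prod_{0\le i<j<N}2\sin\frac{\pi(x_j-x_i)}N,\qquad \Delta(0)=N^{N/2}.
\]
Put $U:=-\beta\ln(\Delta/\Delta(0))$. Invariance under cyclic shifts gives $\E u=0$ and $\nabla U(0)=0$.

We write $c_{j,d}(u):=(u_{j+d}-u_j)/d$. Sums $\sum_{j,d}$ run over $0\le j<N$ and all $d\ge1$. The partial fraction expansion of $\sin^{-2}$ gives
\begin{equation}\label{circ-hess}
\la h,U''(u)h\ra=\beta\sum_{j,d}\frac{c_{j,d}(h)^2}{(1+c_{j,d}(u))^2},\qquad h\in H .
\end{equation}
So $U$ is a logarithmic energy on $\Omega$, and $D(u,0)=U(u)=\beta\sum_{j,d}\eta(1+c_{j,d}(u))$.

For the frequencies $\omega=2\pi l/N$, $l=1,\dots,N-1$, let $\hat h(\omega):=N^{-1/2}\sum_{j=0}^{N-1}h_j{\rm e}^{-{\rm i}\omega j}$. Then
\begin{equation}\label{lambda}
\sum_{j,d}c_{j,d}(h)^2=\sum_\omega\lambda(\omega)|\hat h(\omega)|^2,\qquad
\lambda(\omega):=\sum_{d\ge1}\frac{2-2\cos d\omega}{d^2}=\frac{\omega(2\pi-\omega)}2 .
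\end{equation}
The variance of $\la\xi,u\ra$ predicted by the freezing limit is thus
\[
\sigma(\xi)^2:=\la\xi,U''(0)^{-1}\xi\ra=\sum_\omega\frac{|\hat\xi(\omega)|^2}{\beta\lambda(\omega)}=\frac2{\pi\beta}\sum_\omega\frac{|\hat\xi(\omega)|^2}{\omega},\qquad \xi\in H .
\]
By shift invariance, the true variance is $\sum_\omega p(\omega)|\hat\xi(\omega)|^2$, where $p(\omega):=\E|\hat u(\omega)|^2$ is the \emph{power spectrum}. For the functionals $u_0$ and $u_d-u_0$, the values of $\sigma^2$ are
\[
\frac{L_N}{\pi^2\beta}\quad\text{with}\quad L_N:=\sum_{l=1}^{N-1}\frac1l,\qquad\text{and}\qquad
\sigma_d^2:=\frac2{\pi^2\beta}\sum_{l=1}^{N-1}\frac{1-\cos(2\pi ld/N)}l .
\]
In the last sum, the terms with $l\le N/d$ contribute at most $2\pi^2$. For $d\le N/2$, the remaining cosine terms have a bounded sum by Abel summation. Hence, with absolute constants,
\begin{equation}\label{sigma-d}
\beta\sigma_d^2=O(\ln 2d)\quad(d\ge1),\qquad \beta\sigma_d^2=\frac2{\pi^2}\ln d+O(1)\quad(1\le d\le N/2).
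\end{equation}

\begin{Theorem}\label{circ}
For $s=0$, all $N\ge2$, and all $\beta>0$, the following holds.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] For all convex Borel sets $A\subset\Omega$,
\[
\PP(u\in A)\le\sup_{y\in A}\big(\Delta(y)/N^{N/2}\big)^\beta .
\]
\item[$(2)$] For all frequencies $\omega$, $\ p(\omega)\le\dfrac{2}{\beta\,\omega(2\pi-\omega)}$. In particular, $\Var u_0\le L_N/(\pi^2\beta)$ and $\Var(x_d-x_0)\le\sigma_d^2$.
\item[$(3)$] For $\xi\in H$ and $t>0$, $\ \PP\big(\la\xi,u\ra>\sigma(\xi)\sqrt{2t}+\|\xi\|t/\beta\big)\le{\rm e}^{-t}$.
\item[$(4)$] Let $t>0$ and $T:=t+\ln 2N$. With probability at least $1-{\rm e}^{-t}$,
\[
\max_j|u_j|\le\frac1\pi\sqrt{\frac{2L_NT}\beta}+\frac32\Big(\frac T\beta\Big)^{2/3}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Parts (1) and (2) are parts (3) and (1) of Theorem~\ref{main}.

For (3), let $\xi\ne0$, $h:=U''(0)^{-1}\xi$, and $L:=\|\xi\|/\beta$. Since $2\sin(\omega/2)\le\lambda(\omega)$, Parseval's identity gives $\sum_j(h_{j+1}-h_j)^2\le L^2$. Therefore
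\begin{equation}\label{rep}
\la\xi,u\ra=\beta\sum_{j,d}c_{j,d}(h)c_{j,d}(u),\qquad \beta\sum_{j,d}c_{j,d}(h)^2=\sigma(\xi)^2,\qquad |c_{j,d}(h)|\le L .
\end{equation}
By Theorem~\ref{main}(2) and \eqref{legendre}, for $0<r<1/L$,
\[
\ln\E\,{\rm e}^{r\la\xi,u\ra}\le\beta\sum_{j,d}\big({-}\ln(1-rc_{j,d}(h))-rc_{j,d}(h)\big)\le\frac{r^2\sigma(\xi)^2}{2(1-rL)} .
\]
Markov's inequality with $r=\sqrt{2t}/(\sigma(\xi)+L\sqrt{2t})$ gives (3).

For (4), put $b:=\lceil(T/\beta)^{2/3}\rceil$ and $\bar u_j:=(u_j+\dots+u_{j+b-1})/b$. As the $x_j$ increase,
\[
\bar u_{j-b+1}-\frac{b-1}2\le u_j\le\bar u_j+\frac{b-1}2 .
\]
We have $\bar u_j=\la\xi,u\ra$ for some $\xi\in H$ with $\|\xi\|^2\le1/b$. Since $\sigma$ is a norm, $\sigma(\xi)^2\le L_N/(\pi^2\beta)$. Now apply (3), with $T$ in place of $t$, to the $2N$ variables $\pm\bar u_j$.
\end{proof}

We next show that the bound in (2) is asymptotically exact whenever $\lambda(\omega)/\beta$ is small. So the freezing approximation is correct at low temperatures, and also at low frequencies for each fixed temperature.

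\begin{Theorem}\label{clt}
Let $s=0$. For each $\beta_0>0$ there is a constant $M$ such that, for all $N\ge2$ and $\beta\ge\beta_0$:
\begin{enumerate}\itemsep=0pt
\item[$(1)$] For all frequencies $\omega$,
\[
1-M\sqrt{\lambda(\omega)/\beta}\le\beta\lambda(\omega)p(\omega)\le1 .
\]
In particular, $\pi\beta\omega\,p(\omega)\to1$ for $\omega\to0$, uniformly in $N$ and $\beta\ge\beta_0$.
\item[$(2)$] For $1\le d\le N/2$, $\ \big|\Var(x_d-x_0)-\frac2{\pi^2\beta}\ln d\big|\le M/\beta$.
\item[$(3)$] For all $\xi\in H\setminus\{0\}$, the total variation distance between the law of $\la\xi,u\ra/\sigma(\xi)$ and $\mathcal N(0,1)$ is at most
\[
\frac{M\|\xi\|}{\beta\,\sigma(\xi)}\le\frac{\pi M}{\sqrt{2\beta}} .
\]
\end{enumerate}
\end{Theorem}

We first prove (1) by a change of variables. Parts (2) and (3) then follow from (1) and the Stein kernel. The letter $M$ denotes changing constants which depend only on $\beta_0$.

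\begin{proof}[First part of the proof of Theorem~\ref{clt}]
By symmetry we may assume that $\omega\le\pi$, so that $\omega\le\lambda:=\lambda(\omega)\le\pi^2/2$. Let $h_j:=\cos\omega j$. Then $h\in H$, $\|h\|^2\ge N/2$, and $\Var\la h,u\ra=p(\omega)\|h\|^2$.

A translation in the direction $h$ may cause collisions. We therefore use instead the field
\[
v_j(u):=\min_{l\in\mathbb Z}\big(h_l+2\omega|x_l-x_j|\big).
\]
It is $N$-periodic in $j$, and $|v_i-v_j|\le2\omega|x_i-x_j|$. On $\Omega$, each $v_j$ is a minimum of finitely many affine functions whose gradients have squared norm at most $8\omega^2$.

Clearly $v_j\le h_j$. Suppose that $v_j<h_j$, with the minimum attained at $l$. Since $h_j-h_l\le\omega|l-j|$, we then have $|x_l-x_j|<|l-j|/2$ and $h_j-v_j\le\omega|l-j|$. Theorem~\ref{circ}(3) and \eqref{sigma-d} give $\PP(x_d-x_0<d/2)\le{\rm e}^{-c\beta d}$ for all $d\ge1$, with an absolute constant $c>0$. Hence
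\begin{equation}\label{vh}
\E\|v-h\|^2\le2N\omega^2\sum_{d\ge1}d^2{\rm e}^{-c\beta d}\le MN\omega^2/\beta .
\end{equation}

Let $\Pi$ be the orthogonal projection onto $H$, and put $\Phi_\varepsilon(u):=u+\varepsilon\Pi v(u)$. For small $|\varepsilon|$, this piecewise affine map is injective. It maps $\Omega$ into $\Omega$, as it multiplies each gap by a factor of at least $1-2\omega|\varepsilon|$. The transformation formula and Jensen's inequality give, for $r\in\R$,
\begin{equation}\label{jensen}
\ln\E\,{\rm e}^{r\la h,u\ra}\ge r\varepsilon\,\E\la h,v\ra-I(\varepsilon),\qquad
I(\varepsilon):=\E\big[U(\Phi_\varepsilon u)-U(u)-\ln\det\Phi_\varepsilon'(u)\big].
\end{equation}

For $0\le i<j<N$ we have $|v_j-v_i|\le2\omega\min(x_j-x_i,N-x_j+x_i)$. So, for fixed $N$ and $\beta$, the first three $\varepsilon$-derivatives of the integrand of $I$ are bounded near $\varepsilon=0$, uniformly in $u$. The case $r=0$ of \eqref{jensen} shows that $I\ge0=I(0)$, and thus $I'(0)=0$. By \eqref{circ-hess},
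\[
I''(0)=\E\operatorname{tr}\big((\Pi v')^2\big)+\beta\,\E\sum_{j,d}q_{j,d}^2\le8N\omega^2+\beta\,\E\sum_{j,d}q_{j,d}^2,
\qquad q_{j,d}:=\frac{v_{j+d}-v_j}{x_{j+d}-x_j}.
\]
Here $|q_{j,d}|\le2\omega$ and
\[
q_{j,d}=c_{j,d}(h)+c_{j,d}(v-h)-q_{j,d}\,c_{j,d}(u).
\]
By \eqref{lambda}, \eqref{vh}, and Theorem~\ref{circ}(2), the expected sums of squares of these three terms are at most $\lambda\|h\|^2$, $MN\omega^2/\beta$, and $4N\omega^2/\beta$, respectively. The triangle inequality in $L^2$, together with \eqref{vh}, now yields
\[
I''(0)\le\beta\lambda\|h\|^2\big(1+M\sqrt{\lambda/\beta}\big),\qquad
\E\la h,v\ra\ge\|h\|^2\big(1-M\sqrt{\lambda/\beta}\big).
\]

Finally, put $r=\beta\lambda\varepsilon$ in \eqref{jensen} and compare the terms of order $\varepsilon^2$. This gives
\[
(\beta\lambda)^2p(\omega)\|h\|^2\ge2\beta\lambda\,\E\la h,v\ra-I''(0),
\]
and the lower bound in (1) follows. The upper bound is Theorem~\ref{circ}(2).
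\end{proof}

\begin{proof}[Second part of the proof of Theorem~\ref{clt}]
Let $F:=\la\xi,u\ra$, $\sigma:=\sigma(\xi)$, and $L:=\|\xi\|/\beta$. By (1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{deficit}
0\le\sigma^2-\Var F\le M\beta^{-3/2}\sum_\omega\lambda(\omega)^{-1/2}|\hat\xi(\omega)|^2\le ML\sigma .
\end{equation}
For $F=u_d-u_0$ we have $|\hat\xi|^2\le4/N$, so the sum in \eqref{deficit} is bounded. Together with \eqref{sigma-d}, this proves (2).

For (3), let $\tau$ be the Stein kernel of Theorem~\ref{main}(4), and put $\tau_F:=\la\xi,\tau(u)\xi\ra$. Then $\E[Ff(F)]=\E[\tau_Ff'(F)]$ for all $f\in C^1(\R)$ with bounded derivative. In particular, $\E\tau_F=\Var F$. By Stein's bound \cite[Section~3.3]{NP}, this identity implies that the distance in (3) is at most $2\sigma^{-2}\,\E|\tau_F-\sigma^2|$.

With $h:=U''(0)^{-1}\xi$ as in \eqref{rep}, the bound $\tau\le G_0^{-1}$ gives
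\begin{align*}
\tau_F&\le\sup_{y\in H}\ \beta\sum_{j,d}\Big(2c_{j,d}(h)c_{j,d}(y)-\frac{c_{j,d}(y)^2}{1+c_{j,d}(u)}\Big)\\
&\le\beta\sum_{j,d}c_{j,d}(h)^2\big(1+c_{j,d}(u)\big)=:\sigma^2+W .
\end{align*}
The variable $W=\beta\sum_{j,d}c_{j,d}(h)^2c_{j,d}(u)$ is linear in $u$. So $\E W=0$, and by Theorem~\ref{main}(1),
\[
\E W^2\le\sup_{y\in H}\ \beta\sum_{j,d}\big(2c_{j,d}(h)^2c_{j,d}(y)-c_{j,d}(y)^2\big)\le\beta\sum_{j,d}c_{j,d}(h)^4\le L^2\sigma^2 .
\]
With \eqref{deficit} we conclude that
\[
\E|\tau_F-\sigma^2|\le\E\big(\sigma^2+W-\tau_F\big)+\E|W|\le ML\sigma .
\]
This is the first bound in (3). The second one follows from $\lambda\le\pi^2/2$.
\end{proof}

\begin{Remark}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] For fixed $N$ and nonempty open convex $A$, Laplace's method shows that the exponent in Theorem~\ref{circ}(1) is exact for $\beta\to\infty$.
\item[(2)] For fixed $\beta$ and $t$, the bound in Theorem~\ref{circ}(4) is asymptotic to $\pi^{-1}\sqrt{2/\beta}\,\ln N$. This constant is known to be optimal \cite{L}, and finer results for fixed $\beta$ are given in \cite{CMN}. The point of our bound is that it is explicit and holds for all pairs $(N,\beta)$.
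\item[(3)] Theorem~\ref{clt}(3) is a freezing CLT which holds uniformly in $N$ and $\xi$. It also applies for fixed $\beta$: for $x_d-x_0$ with $1\le d\le N/2$, it gives the rate $O\big((\beta\ln 2d)^{-1/2}\big)$. For the related counting function, logarithmic variance bounds and a Berry--Esseen theorem were obtained in \cite{FTW,NV} by means of Pr\"ufer phases.
\end{enumerate}
\end{Remark}

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{ALL} Alvarez O., Lasry J.-M., Lions P.-L., Convex viscosity solutions and state constraints, \emph{J. Math. Pures Appl.} \textbf{76} (1997), 265--288.

\bibitem{AV} Andraus S., Voit M., Central limit theorems for multivariate Bessel processes in the freezing regime II: The covariance matrices, \emph{J. Approx. Theory} \textbf{246} (2019), 65--84.

\bibitem{AuV} Auer M., Voit M., Hua--Pickrell diffusions and differential equations related with pseudo-Jacobi polynomials, arXiv:2602.14719.

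\bibitem{BB} Berman R.J., Berndtsson B., Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties, \emph{Ann. Fac. Sci. Toulouse Math.} \textbf{22} (2013), 649--711.

\bibitem{BL} Brascamp H.J., Lieb E.H., On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} \textbf{22} (1976), 366--389.

\bibitem{C} Caffarelli L.A., Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} \textbf{214} (2000), 547--563.

\bibitem{CMN} Chhaibi R., Madaule T., Najnudel J., On the maximum of the C$\beta$E field, \emph{Duke Math. J.} \textbf{167} (2018), 2243--2345.

\bibitem{DE} Dumitriu I., Edelman A., Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{41} (2005), 1083--1099.

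\bibitem{F} Fathi M., Stein kernels and moment maps, \emph{Ann. Probab.} \textbf{47} (2019), 2172--2185.

\bibitem{FTW} Feng R., Tian G., Wei D., The Berry--Esseen theorem for circular $\beta$-ensemble, arXiv:1905.09448.

\bibitem{FW} Forrester P.J., Witte N.S., Power spectra of Dyson's circular ensembles, arXiv:2408.15571.

\bibitem{H} Harg\'e G., A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, \emph{Probab. Theory Related Fields} \textbf{130} (2004), 415--440.

\bibitem{J} Johnston S.G.G., Log-concavity and concentration bounds for $\beta$-ensemble gaps, arXiv:2601.04869.

\bibitem{Kl} Klartag B., Logarithmically-concave moment measures I, in Geometric Aspects of Functional Analysis, \emph{Lecture Notes in Math.}, Vol.~2116, Springer, 2014, 231--260.

\bibitem{Ko} Korevaar N.J., Convex solutions to nonlinear elliptic and parabolic boundary value problems, \emph{Indiana Univ. Math. J.} \textbf{32} (1983), 603--614.

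\bibitem{L} Lambert G., Mesoscopic central limit theorem for the circular $\beta$-ensembles and applications, arXiv:1902.06611.

\bibitem{MCD} Male C., Le Ca\"er G., Delannay R., Spectral fluctuations of tridiagonal random matrices from the $\beta$-Hermite ensemble, arXiv:0704.3590.

\bibitem{NV} Najnudel J., Vir\'ag B., Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

\bibitem{NP} Nourdin I., Peccati G., Normal approximations with Malliavin calculus, Cambridge University Press, 2012.

\bibitem{Re} Rela\~no A., G\'omez J.M.G., Molina R.A., Retamosa J., Faleiro E., Quantum chaos and $1/f$ noise, \emph{Phys. Rev. Lett.} \textbf{89} (2002), 244102.

\bibitem{RK} Riser R., Kanzieper E., Power spectrum of the circular unitary ensemble, arXiv:2209.04723.

\bibitem{Ro} Rockafellar R.T., Convex analysis, Princeton University Press, 1970.

\bibitem{RV} R\"osler M., Voit M., Markov processes related with Dunkl operators, \emph{Adv. in Appl. Math.} \textbf{21} (1998), 575--643.

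\bibitem{V1} Voit M., Central limit theorems for multivariate Bessel processes in the freezing regime, \emph{J. Approx. Theory} \textbf{239} (2019), 210--231.

\bibitem{V2} Voit M., Freezing limits for beta-Cauchy ensembles, \emph{SIGMA} \textbf{18} (2022), 069, arXiv:2205.08153.

\end{thebibliography}
\end{document}
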